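# THE EXACT ORDER OF BOOTSTRAP ASYMPTOTIC REFINEMENTS FOR NONLINEAR MODELS WITH MANY NON-ZERO PARAMETERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Horowitz and Rafi showed that a symmetrical bootstrap test carried out after SCAD-penalized estimation of a sparse nonlinear model has an error in rejection probability of size $O(n^{-2})$. They require a fixed number of non-zero parameters and fewer parameters than observations, and they assume that the bootstrap is accurate in the oracle model. We remove these three restrictions for smooth M- and GMM estimators and determine how the error depends on the dimension $d$ of the oracle model. With $k$ levels of resampling, the error of a symmetrical test is $O(d^{k+2}/n^{k+1})$ if $d=O(n^{1/2})$. The error of a one-sided or equal-tailed test is $O[dn^{-1/2}(n^{-1/2}+d/n)^k]$, and $d$ may grow like any power of $n$ below one. Examples attain both orders. In particular, the error of the ordinary symmetrical bootstrap test can be of exact order $d^3/n^2$, and finitely many levels of resampling restore $O(n^{-2})$. The total number of parameters may grow exponentially in a power of $n$.

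## 1. INTRODUCTION

The subject of this paper is the accuracy of bootstrap inference about a sparse parameter $\theta_0\in\mathbb R^{p_n}$ that has many non-zero components. These are selected by the penalized extremum estimator

$$(1.1)\qquad \tilde\theta_n=\arg\min_{\theta\in\Theta_n,\ \|\theta\|_0\le s_n}\Big[\frac1n\sum_{i=1}^n\ell(X_i,\theta)+\frac12\Big\|\frac1n\sum_{i=1}^n g(X_i,\theta)\Big\|^2+\sum_{j=1}^{p_n}p_{\lambda_n}(|\theta_j|)\Big].$$

Here $X_1,\dots,X_n$ is a random sample, $\ell$ is a loss function, $g$ is a vector of $q\ge0$ moment functions, and $p_{\lambda_n}$ is the SCAD penalty of Fan and Li (2001). The case $q=0$ includes maximum likelihood and nonlinear least squares. The case $\ell=0$ is the generalized method of moments (GMM) with a fixed weight matrix. Neither convexity nor an index structure is needed. The cap $s_n$ on the number of non-zero components can be omitted if $p_n=O(n^b)$ for some $b<1$. Let $p_0$ be the number of non-zero components of $\theta_0$. We call $d=p_0+q$ the dimension of the oracle model.

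Horowitz and Rafi (2024), hereafter HR, select a model by SCAD with thresholding, re-estimate it without a penalty, and bootstrap the $t$ statistic. Their main theorem gives an error in rejection probability (ERP) of $O(n^{-2})$ for a symmetrical test. It requires that $p_0$ be fixed, that $p_n=O(n^b)$ with $b<1$, and that the non-zero parameters be of larger order than $n^{-1/4}$. The accuracy of the bootstrap in the oracle model is their assumption 5. The classical theory that supports this assumption (Hall 1988, 1992) does not apply when $d$ increases.

We allow $(s_n+q)\log(np_n)\le n^b$ for any $b<1$. The non-zero parameters need only be of larger order than $[\log(np_n)/n]^{1/2}+d(\log n)/n$. Under primitive conditions, we prove that the ERP of HR's test is $O(d^3/n^2)$ when $d=O(n^{1/2})$. An example attains this order, so the rate $O(n^{-2})$ can fail however slowly $d$ diverges. We also find the exact worst-case order of the ERP when the bootstrap is iterated any fixed number of times. Four levels of resampling give a symmetrical test with ERP $O(n^{-2})$ whenever $d=O(n^{1/2})$. Sufficiently many levels give an equal-tailed confidence interval with any prescribed polynomial accuracy over the whole range of $d$. Its length is asymptotically that of the oracle Wald interval.

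Our assumptions are not weaker than HR's in every respect. We require infinite differentiability, exponential-type tails, a continuously distributed component of $X$, and curvature of the population objective function in all sparse directions. We do not treat estimated GMM weight matrices or parameters too small to be selected. Like HR's theorem, ours concerns global minimizers and bootstrap distributions computed without simulation error.

Apart from HR, the closest results are those of Chatterjee and Lahiri (2013) and Das, Chatterjee, and Lahiri (2019). They obtain refinements for penalized estimators of linear models with fixed designs. Choudhury and Das (2026) treat generalized linear models with diverging $p_0$ and prove first-order validity of the bootstrap. Bootstrap iteration in fixed dimension was developed by Beran (1988) and Hall and Martin (1988), among others, and we use the additive form of it. Koike (2024) proves second-order accuracy of a double bootstrap for the maximum of many sample means. We know of no earlier result that determines how refinements for a general nonlinear estimator depend on its dimension.

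The main difficulty is that the $t$ statistic has a bias of order $d/n^{1/2}$. Portnoy (1988) and Mammen (1989) study this effect to first order. Koltchinskii (2022), Lin et al. (2024), and Chang and Kuchibhotla (2026) remove such biases to obtain asymptotic normality. Our approach is to construct an algebra of functionals that contains the estimator, its standard error, and all of the bootstrap critical values. Its members have biases of order $d/n$, but their higher cumulants have the same orders as in fixed dimension.

Several tools are borrowed. The expansion of cumulants over connected partitions goes back to Leonov and Shiryaev (1959). Katsevich and Katsevich (2026) bound tensor contractions in a related way for Laplace integrals. Cumulants of increasing order are used as in Saulis and Statulevičius (1991), and integration by parts is used in the spirit of Bally and Caramellino (2016). The selection argument is of the familiar kind found in Zhang and Zhang (2012) and Loh and Wainwright (2017). The use of a robust standard error to avoid recentering the GMM bootstrap is due to Lee (2014).

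Section 2 states the method and the results, and Section 3 concludes. Appendix A lists the assumptions. Appendix B contains the proofs and examples.

## 2. THE METHOD

Section 2.1 sets out notation. Section 2.2 gives the procedure and upper bounds on its errors. Section 2.3 shows that the bounds are attained.

### 2.1 *Notation*

Let $P$ be the distribution of $X$ and $P_1$ the empirical distribution of the data. The model may depend on $n$. For a distribution $F$, write $F[h]=\int h\,dF$, and let $F^*$ be the empirical distribution of $n$ independent draws from $F$. Euclidean and operator norms are denoted by $\|\cdot\|$. Let $A_0=\{j:\theta_{0j}\ne0\}$. The object of inference is $\beta_0=e'\theta_0$, where $e$ is a unit vector supported on $A_0$.

The SCAD penalty with constant $a>2$ is non-decreasing. It satisfies $p_\lambda(v)=\lambda v$ for $v\le\lambda$ and $p_\lambda(v)=(a+1)\lambda^2/2$ for $v\ge a\lambda$. Define

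$$Q(F,\theta)=F[\ell(\cdot,\theta)]+\tfrac12\|F[g(\cdot,\theta)]\|^2$$

and

$$L(x,\vartheta)=\ell(x,\theta)+\mu'g(x,\theta)-\tfrac12\|\mu\|^2,$$

where $\vartheta=(\theta,\mu)$ and $\mu\in\mathbb R^q$. Set $\vartheta_0=(\theta_0,0)$.

For an index set $A$, let $\theta_A(F)$ minimize $Q(F,\cdot)$ over the members of $\Theta_n$ that are supported on $A$. Let $\vartheta_A(F)=(\theta_A(F),F[g(\cdot,\theta_A(F))])$. The estimator and its sandwich variance are

$$(2.1)\qquad \beta_A(F)=e'\theta_A(F),\qquad \sigma_A^2(F)=F\big[(e'\{F[\nabla^2L]\}^{-1}\nabla L)^2\big].$$

The derivatives are taken with respect to $\mu$ and the coordinates in $A$ and are evaluated at $\vartheta_A(F)$. The vector $e$ is padded with zeros. If (2.1) is undefined or gives $\sigma_A=0$, set $\beta_A=0$ and $\sigma_A=1$.

For a one-sided test, define

$$(2.2)\qquad T_A(F^*,F)=n^{1/2}[\beta_A(F^*)-\beta_A(F)]/\sigma_A(F^*)$$

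and $z=\Phi^{-1}(1-\alpha)$. For a symmetrical test, let $T_A$ be the absolute value of this ratio and $z=\Phi^{-1}(1-\alpha/2)$. Define critical values recursively by $c_{A,0}=z$ and

$$(2.3)\qquad c_{A,k+1}(F)=\text{the }1-\alpha\text{ quantile of }\ T_A(F^*,F)-c_{A,k}(F^*)+c_{A,k}(F).$$

Thus $c_{A,1}(P_1)$ is the ordinary bootstrap critical value, and $c_{A,k}(P_1)$ uses $k$ nested levels of resampling.

The *oracle coordinates* of $\vartheta$ are those in $A_0$ and those of $\mu$. In these $d$ coordinates, let $H=P[\nabla^2L(\cdot,\vartheta_0)]$, $\psi(x)=-e'H^{-1}\nabla L(x,\vartheta_0)$, and $\sigma_0^2=P[\psi^2]$.

### 2.2 *Description and Properties of the Method*

The procedure has four steps. With $k=1$ and $s_n=p_n$, it is that of HR.

Step 1: Compute $\tilde\theta_n$ from (1.1).

Step 2: Set $\hat A=\{j:|\tilde\theta_{nj}|>\tau_n\}$, where $0\le\tau_n\le\lambda_n$.

Step 3: Compute $\hat\beta=\beta_{\hat A}(P_1)$ and $\hat\sigma=\sigma_{\hat A}(P_1)$.

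Step 4: Holding $\hat A$ fixed, compute $\hat c_k=c_{\hat A,k}(P_1)$. The one-sided test rejects the value $\beta_0$ if $n^{1/2}(\hat\beta-\beta_0)/\hat\sigma>\hat c_k$. The symmetrical test uses the absolute value of this ratio.

The equal-tailed test rejects if the one-sided test of level $\alpha/2$ rejects for either $e$ or $-e$. Let $ERP_k$ be the absolute difference between $\alpha$ and the probability of rejecting the true value. This is also the coverage error of the corresponding confidence interval.

**Theorem 2.1**: Let assumptions 1-5 of Appendix A hold. Fix $\alpha\in(0,1)$ and an integer $k\ge0$. Then, for every $K$,

$$(2.4)\qquad \Pr(\hat A\ne A_0)=O(n^{-K}).$$

The one-sided and equal-tailed tests satisfy

$$(2.5)\qquad ERP_k=O\Big[\frac d{n^{1/2}}\Big(\frac1{n^{1/2}}+\frac dn\Big)^k\Big].$$

If $d=O(n^{1/2})$, the symmetrical test satisfies

$$(2.6)\qquad ERP_k=O\big(d^{k+2}/n^{k+1}\big).$$

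If the bound in (2.5) converges to zero, the one-sided confidence limit satisfies

$$(2.7)\qquad \hat\beta-n^{-1/2}\hat c_k\hat\sigma=\beta_0+P_1[\psi]-n^{-1/2}z\sigma_0+o_p(n^{-1/2}).\quad\blacksquare$$

With $d$ fixed and $k=1$, (2.5) and (2.6) are HR's rates $O(n^{-1})$ and $O(n^{-2})$. Because $d\le n^b$, the bound in (2.5) is smaller than any given power of $n^{-1}$ once $k$ is large enough. Equation (2.7) shows that this accuracy costs nothing to first order, even if the bias of $\hat\beta$ is much larger than its standard error. The choice $\tau_n=0$ is allowed, so thresholding is unnecessary.

SCAD enters the proof only through (2.4). Suppose that the oracle model, regarded as a model with $p_n=p_0$, satisfies all the assumptions except 2(ii). Then (2.5) and (2.6) hold for any selection method, with $\Pr(\hat A\ne A_0)$ added to their right-hand sides.

### 2.3 *Sharpness of the Bounds*

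The next theorem shows that the powers of $d$ in Theorem 2.1 cannot be reduced.

**Theorem 2.2**: Fix $k\ge1$ and $\alpha<1/2$. Let $q=0$, and let $p_n$, $s_n$, and $d=p_0\to\infty$ satisfy assumption 2(i). There is a nonlinear least squares model satisfying assumptions 1-5 in which, for some $C<\infty$ and all large $n$, the one-sided test has

$$ERP_k\ge C^{-1}\min\big\{1,\ dn^{-1/2}(n^{-1/2}+d/n)^k\big\}.$$

If $d=o(n^{1/2})$, there is such a model in which the symmetrical test has

$$ERP_k\ge C^{-1}d^{k+2}/n^{k+1}.\quad\blacksquare$$

Table 1 lists some consequences. By Theorem 2.2, the conditions in the last column are necessary over the class of models considered here. So are those in the third column for $k\le3$.

Table 1: Dimensions Permitted by $k$ Levels of Resampling

| $k$ | Order of symmetrical ERP | Symmetrical ERP is $O(n^{-2})$ if | One-sided ERP is $o(1)$ if |
|---|---|---|---|
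| 1 | $d^3/n^2$ | $d=O(1)$ | $d=o(n^{3/4})$ |
| 2 | $d^4/n^3$ | $d=O(n^{1/4})$ | $d=o(n^{5/6})$ |
| 3 | $d^5/n^4$ | $d=O(n^{2/5})$ | $d=o(n^{7/8})$ |
| 4 | $d^6/n^5$ | $d=O(n^{1/2})$ | $d=o(n^{9/10})$ |

## 3. CONCLUSIONS

Under the conditions of this paper, the zero parameters of a sparse nonlinear model do not affect the order of accuracy of the bootstrap, even if they far outnumber the observations. The non-zero parameters do. They can inflate the error of the ordinary symmetrical test by the factor $d^3$. Each further level of resampling multiplies the order of that error by $d/n$. We have not determined the error of the symmetrical test when $d/n^{1/2}\to\infty$, where the equal-tailed test remains available. Nor have we investigated finite-sample performance or the computational cost of nested resampling.

# APPENDIX A

This appendix states the assumptions of Theorems 2.1 and 2.2. Constants do not depend on $n$, and $C$ may change between occurrences. For a random variable $Y$, let $\|Y\|_j=(E|Y|^j)^{1/j}$.

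A set $I$ of coordinates of $\vartheta$ is *admissible* if it consists of the oracle coordinates and at most $s_n$ others. A vector is *sparse* if it is supported on an admissible set.

**Assumption 1**: (i) $X_1,\dots,X_n$ are independent with distribution $P$. (ii) $\Theta_n$ is compact and convex with diameter at most $n^C$. It has $\theta_0$ as an interior point and contains every $\theta$ supported on $A_0$ with $\|\theta-\theta_0\|\le1/C$.

**Assumption 2**: (i) $1\le p_0\le s_n$ and $(s_n+q)\log(np_n)\le n^b$ for some $b\in[1/2,1)$. (ii) $\min_{j\in A_0}|\theta_{0j}|\gg\lambda_n\gg\lambda_n^0$, where $\lambda_n^0=[\log(np_n)/n]^{1/2}+d(\log n)/n$.

**Assumption 3**: $P[g(\cdot,\theta_0)]=0$. For some $\rho>0$ and all sparse $\theta\in\Theta_n$,
$$Q(P,\theta)-Q(P,\theta_0)\ge\rho\|\theta-\theta_0\|^2.$$

**Assumption 4**: $L(x,\cdot)$ is infinitely differentiable. For each $m\ge2$, there is a positive semidefinite matrix $M_m(x)$ such that

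$$|\nabla^mL(x,\vartheta)[u_1,\dots,u_m]|\le\prod_{i=1}^m[u_i'M_m(x)u_i]^{1/2}$$

for all sparse $u_1,\dots,u_m$ and all sparse $\vartheta$ with $\theta\in\Theta_n$ and $\|\mu\|\le1$. For all sparse unit vectors $u$ and all $j\ge1$,

$$\|u'\nabla L(X,\vartheta_0)\|_j+\|u'M_2(X)u\|_j\le Cj,\qquad \|u'M_m(X)u\|_j\le(C_mj)^{C_m}.$$

A *tensor* is a multilinear form on $\mathbb R^d$, scalars included. A tensor-valued function $G(x)$ has *grade* $m$, a positive integer, if
$$\|G(X)[u_1,u_2,\dots]\|_j\le(jm)^m$$
for all $j\ge1$ and all unit vectors $u_i$.

Let $x^{(1)}$ be a scalar component of $x$, possibly after a one-to-one recoding of the observations. Let $\zeta$ be a fixed smooth function with compact support in an open interval $\mathcal J$. Define $D=\zeta(x^{(1)})\,\partial/\partial x^{(1)}$. Call $G$ *regular* if it is smooth in $x^{(1)}\in\mathcal J$ and, for each $i\ge0$, $D^iG$ has a grade that is bounded in $n$.

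**Assumption 5**: (i) Conditional on the rest of $X$, $X^{(1)}$ has a positive smooth density $f_1$ on $\mathcal J$. (ii) The function $S=-\zeta'-D\log f_1$ is regular. So is $\nabla^mL(\cdot,\vartheta_0)$, in the oracle coordinates, for each $m\ge1$. (iii) $P[\psi^2]\ge1/C$ and $P[(D\psi)^2]\ge1/C$.

Assumption 2(ii) is the usual minimum signal condition, of order $[\log(np_n)/n]^{1/2}$, when $d\le(n/\log n)^{1/2}$. Assumption 3 is an identification condition. Assumption 4 bounds derivatives only in fixed directions. Their operator norms may grow with $d$, as they do in regression models. Assumption 5 takes the place of Cramér's condition. It permits the dependent variable and all but one covariate to be discrete. Section B.3 gives examples.

# APPENDIX B

Sections B.1 and B.2 prove Theorems 2.1 and 2.2. Section B.3 verifies the assumptions in two models.

## B.1 PROOF OF THEOREM 2.1

Assumptions 1-5 are in force. Assumption 2(ii) is used only in Lemma B.3. We drop the subscript $A_0$ from $\theta(F)$, $\vartheta(F)$, $\beta$, $\sigma$, $T$, and $c_k$. We also subtract $\beta_0$ from $\beta$, so that $\beta(P)=0$.

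Set $P_0=P$ and $P_{l+1}=P_l^*$. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-K})$ for every $K$. By Markov's inequality, the conditional probability of such an event given $P_l$ exceeds $1-n^{-K}$ w.o.p. The level $l$ is always fixed, and constants may depend on it. The symbol $\Lambda_n$ denotes a power of $\log n$ that may change between occurrences. Define

$$\nu=n^{-1/2},\qquad\omega=d\nu,\qquad\eta=d/n,\qquad\varepsilon=\nu+\eta,\qquad\delta_n=n^{-(1-b)/2}.$$

Then $\nu\le\eta^{1/2}\le\delta_n$.

### B.1.1 *Localization and Selection*

**Lemma B.1**: For $l\ge1$, $P_l=n^{-1}\sum_iW_{li}\delta_{X_i}$, where $\delta_x$ is the point mass at $x$ and the integer weights are independent of the data. W.o.p., $\max_iW_{li}\le(\log n)^{l-1}$. If $W$ and $W'$ are conditionally independent copies of $W_{l+1}$ given $W_l$, then $n^{-1}\sum_i(W_i-W_i')^2\ge1/\Lambda_n$ w.o.p.

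*Proof*: We have $W_{1i}=1$, and $W_{l+1}$ is multinomial with mean $W_l$. If $m\ge1$, a binomial variable with mean at most $m$ exceeds $m\log n$ with probability at most $(3/\log n)^{\log n}$. The bound on the maximum follows by induction.

Condition on a $W_l$ that satisfies this bound, and set $a_i=W_i-W_i'$. Then $E\sum a_i^2=2\sum W_{li}(1-W_{li}/n)\ge n$, and $\max|a_i|\le(\log n)^l$ w.o.p. Hence $E\sum|a_i|\ge n/[2(\log n)^l]$. Changing one of the $2n$ draws changes $\sum|a_i|$ by at most 2. The result follows from McDiarmid's inequality and $a_i^2\ge|a_i|$. Q.E.D.

**Lemma B.2**: $\|H\|+\|H^{-1}\|\le C$. There is a constant $r>0$ such that the following hold w.o.p. for $F=P_l$.

(i) Uniformly over sparse $\theta\in\Theta_n$,
$$Q(F,\theta)-Q(F,\theta_0)\ge[\rho-o(1)]\|\theta-\theta_0\|^2-o(1).$$

(ii) If $I$ is admissible and $\theta\in\Theta_n$ is supported on $I$ with $\|\theta-\theta_0\|\le r$, the Hessian of $Q(F,\cdot)$ at $\theta$ in those coordinates has eigenvalues at least $\rho$.

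(iii) In the oracle coordinates, $\|\vartheta(F)-\vartheta_0\|=o(1)$ and $F[\nabla L(\cdot,\vartheta(F))]=0$. If $\|\vartheta-\vartheta_0\|\le r$, then $\|F[\nabla^2L(\cdot,\vartheta)]^{-1}\|\le C$ and
$$\|\vartheta-\vartheta(F)\|\le C\|F[\nabla L(\cdot,\vartheta)]\|.$$

*Proof*: For admissible $I$, define

$$\Gamma_I=\|(F-P)[\nabla_IL(\cdot,\vartheta_0)]\|+\sup_\vartheta\|(F-P)[\nabla_I^2L(\cdot,\vartheta)]\|.$$

The supremum is over $\vartheta$ supported on $I$ with $\theta\in\Theta_n$ and $\|\mu\|\le1$. Condition on the weights, and let $\bar w$ be their maximum. If $t\ge0$ and $|I|\log n+t\le n$, then with probability at least $1-C\exp(-t)$,

$$(\mathrm B.1)\qquad\Gamma_I\le C\bar w[(|I|\log n+t)/n]^{1/2}.$$

To see this, note that $\nabla_I^2L(X_i,\cdot)$ has Lipschitz constant at most $[\operatorname{tr}M_3(X_i)_{II}]^{3/2}$. By Markov's inequality for the moment of order $2n$, this is at most $n^C$ for all $i$ with probability at least $1-\exp(-n)$. The supremum can therefore be restricted to a net of $\exp(C|I|\log n)$ points at a cost of $1/n$. The norms can be computed on a $1/4$-net of the unit sphere at the cost of a factor of 2. Bernstein's inequality and a union bound give (B.1).

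There are at most $(np_n)^{s_n}$ admissible sets. Taking $t=s_n\log(np_n)+(\log n)^2$ gives $\max_I\Gamma_I\le\Lambda_n\delta_n$ w.o.p.

Let $\theta$ be supported on $I$, and put $v=\|\theta-\theta_0\|$. Taylor's theorem at $\mu=0$ gives

$$|(F-P)[\ell(\cdot,\theta)-\ell(\cdot,\theta_0)]|\le\Gamma_I(v+v^2),\qquad\|(F-P)[g(\cdot,\theta)]\|\le\Gamma_I(1+v),$$

and $\|P[g(\cdot,\theta)]\|\le Cv$. These inequalities and assumption 3 imply (i).

By assumption 4,

$$(\mathrm B.2)\qquad\|F[\nabla_I^2L(\cdot,\vartheta)]-P[\nabla_I^2L(\cdot,\vartheta_0)]\|\le\Gamma_I+C\|\vartheta-\vartheta_0\|.$$

The Hessian of $Q(F,\cdot)$ equals $F[\nabla^2_{\theta\theta}L]+F[\nabla^2_{\theta\mu}L]F[\nabla^2_{\mu\theta}L]$ evaluated at $\mu=F[g(\cdot,\theta)]$. At $(P,\theta_0)$, its eigenvalues on $I$ are at least $2\rho$ by assumption 3. Now (B.2) gives (ii).

In the oracle coordinates, this population Hessian is the Schur complement in $H$ of the $\mu\mu$ block, which is minus the identity. Because $\|H\|\le C$, it follows that $\|H^{-1}\|\le C$. By (i), $\theta(F)$ is within $o(1)$ of $\theta_0$, so it satisfies the first-order condition. For small $r$, the right-hand side of (B.2) is at most $1/(2\|H^{-1}\|)$. Integrating the Hessian along the segment from $\vartheta(F)$ to $\vartheta$ completes the proof of (iii). Q.E.D.

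**Lemma B.3**: W.o.p., $\tilde\theta_n=\theta(P_1)$ and $\hat A=A_0$.

*Proof*: Fix $K$. Write $\theta^O=\theta(P_1)$ and $\Delta=\vartheta(P_1)-\vartheta_0$. Note that $P[\nabla L(\cdot,\vartheta_0)]=0$. By (B.1) and Lemma B.2(iii), the following hold with probability $1-O(n^{-K})$:

$$\|\Delta\|^2\le Cd(\log n)/n,\qquad\Gamma_I^2\le C[d\log n+\log(np_n)]/n$$

for every admissible $I$ with $|I|\le d+1$. For these $I$, (B.2) gives

$$P_1[\nabla_IL(\cdot,\vartheta(P_1))]=P_1[\nabla_IL(\cdot,\vartheta_0)]+P[\nabla_I^2L(\cdot,\vartheta_0)]\Delta+O(\lambda_n^0),$$

with the remainder measured in Euclidean norm. The oracle coordinates of the left-hand side vanish. Its coordinate $j\notin A_0$ is $\partial Q(P_1,\theta^O)/\partial\theta_j$.

Solve the oracle equations for $\Delta$. Each $\theta_j^O-\theta_{0j}$ and each of these partial derivatives is then within $O(\lambda_n^0)$ of $P_1[u'\nabla L(\cdot,\vartheta_0)]$ for some non-random sparse $u$ with $\|u\|\le C$. By Bernstein's inequality, all of them are $O(\lambda_n^0)=o(\lambda_n)$, uniformly in $j$, with probability $1-O(n^{-K})$. In particular, $\min_{j\in A_0}|\theta_j^O|\gg\lambda_n$.

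If $|v|\gg\lambda_n$, then for all real $w$,

$$(\mathrm B.3)\qquad p_{\lambda_n}(|v|)-p_{\lambda_n}(|w|)\le(\rho/4)(v-w)^2.$$

Indeed, the left-hand side is zero if $|w|\ge a\lambda_n$. Otherwise it is $O(\lambda_n^2)$, while $|v-w|\gg\lambda_n$.

Compare the penalized objective function at $\tilde\theta_n$ and $\theta_0$. Lemma B.2(i) and (B.3) give $\|\tilde\theta_n-\theta_0\|=o(1)$. Next compare it at $\tilde\theta_n$ and $\theta^O$. Lemma B.2(ii) and (B.3) give

$$0\ge\frac\rho4\|\tilde\theta_n-\theta^O\|^2+\sum_{j\notin A_0}\Big[p_{\lambda_n}(|\tilde\theta_{nj}|)+\frac\rho4\tilde\theta_{nj}^2-o(\lambda_n)|\tilde\theta_{nj}|\Big].$$

Each summand is non-negative. Its first term dominates the third if $|\tilde\theta_{nj}|\le\lambda_n$, and its second term does so otherwise. Hence $\tilde\theta_n=\theta^O$, and thresholding at $\tau_n\le\lambda_n$ yields $A_0$. Q.E.D.

### B.1.2 *An Algebra of Functionals*

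From now on, only the oracle coordinates are used. A *network* is a finite graph with a tensor at each vertex. The tensor has one argument for each incident edge end. The *value* of the network is obtained by assigning a standard basis vector to each edge, multiplying the resulting tensor entries, and summing over assignments. The *cycle rank* of a graph is the least number of edges whose removal leaves a forest. We use four facts.

a. The value of a forest is bounded in absolute value by the product of the norms $\sup_{\|u_i\|=1}|G[u_1,u_2,\dots]|$ of its tensors. This follows by removing leaves one at a time.

b. A network of cycle rank $j$ is a sum of $d^j$ forests. To obtain them, cut $j$ edges and insert basis vectors at the cut ends.

c. Merging two vertices and giving the new vertex the product of their tensors preserves the value. The merger either joins two components, leaving the cycle rank unchanged, or increases the cycle rank by one.

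d. Inserting unit vectors preserves grades. By Hölder's inequality, grades add under tensor products. Both operations preserve regularity.

A *forest functional* maps $F$ to the value of a forest whose vertex $v$ carries $F[G_v]$. Its grade is the sum of the grades of the $G_v$. Constant $G_v$ are allowed. Vertex $v$ is *centered* if $P[G_v]=0$.

Let $\mathcal F$ be the class of sequences of functionals $f=\sum_ia_if_i$ such that the *mass* $\sum_i|a_i|$ is bounded and the $f_i$ are forest functionals with boundedly many vertices and uniformly regular $G_v$. This class is closed under sums and products. By fact a, $f(P)$ is bounded. We say that $f$ has *order* $j$ if it has a representation in which each forest has at least $j$ centered vertices. Writing $G_v=P[G_v]+(G_v-P[G_v])$ shows that $f-f(P)$ has order 1.

Let $\operatorname{cum}(f_1,\dots,f_r)(F)$ be the joint cumulant of $f_1(F^*),\dots,f_r(F^*)$. Define

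$$Bf(F)=\eta^{-1}[Ef(F^*)-f(F)],\qquad\langle f,h\rangle=n\operatorname{cum}(f,h).$$

Let $\dot f(x;F)$ be the derivative of $f((1-t)F+t\delta_x)$ at $t=0$.

**Lemma B.4**: Let $f,f_1,\dots,f_r\in\mathcal F$.

(i) For fixed $r$, $n^{r-1}\operatorname{cum}(f_1,\dots,f_r)\in\mathcal F$. If each $f_i$ has mass at most $C$ and forests of grade at most $m$, then for every $r$ this functional has mass at most $C^r(rm)^{2rm}$ and forests of grade at most $rm$.

(ii) $Bf\in\mathcal F$, and $\langle f,f\rangle-F[\dot f(\cdot;F)^2]\in\eta\mathcal F$.

*Proof*: By multilinearity, it suffices to consider single forests. Let $\mathcal V$ be the disjoint union of their vertex sets. Expand each $F^*[G_v]$ as an average over the $n$ draws. The cumulant becomes $n^{-|\mathcal V|}$ times a sum over assignments of draws to vertices.

Group the assignments by the partition $\pi$ of $\mathcal V$ that they induce. There are at most $n^{|\pi|}$ assignments for each $\pi$. By independence, a term vanishes unless $\pi$ connects all $r$ forests. In that case, at least $r-1$ of the $|\mathcal V|-|\pi|$ mergers that produce $\pi$ join different components. By fact c, merging according to $\pi$ or any refinement of $\pi$ gives cycle rank at most

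$$j(\pi)=|\mathcal V|-|\pi|-(r-1).$$

The formula for cumulants in terms of moments expresses each term as a combination of products of moments, with total absolute coefficient at most $r^r$. Each product is a network merged according to a refinement of $\pi$, in which a block carries $F[\otimes_vG_v]$. By fact b, $\pi$ contributes forests with total mass at most

$$r^rn^{|\pi|-|\mathcal V|}d^{j(\pi)}=r^rn^{1-r}\eta^{j(\pi)}.$$

There are at most $(rm)^{rm}$ partitions. This and fact d prove (i).

For (ii), only the partitions with $j(\pi)=0$ need attention. If $r=1$, the only one is the partition into singletons. It contributes $[1+O(n^{-1})]f$. If $r=2$, such a partition merges one vertex of each forest and nothing else. Together these contribute $n^{-1}[1+O(n^{-1})]F[\dot f_1\dot f_2]$. The $O(n^{-1})$ terms are constants, and $n^{-1}\le\eta$. Q.E.D.

A *weighted forest* is a forest whose vertex $v$ carries $n^{-1}\sum_iw_{vi}G_v(X_i)$, where the weights are non-random.

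**Lemma B.5**: Let $Y$ be a weighted forest of grade $m$ with $r$ centered vertices and $|w_{vi}|\le\bar w$, where $\bar w\ge1$. For even $j$,

$$\|Y\|_j\le\bar w^m(jm)^{2m}\eta^{r/2}.$$

Consequently, if $f\in\mathcal F$ has order $r$, then $|f(P_l)|\le\Lambda_n\delta_n^r$ w.o.p. This conclusion needs only bounded grades and not regularity.

*Proof*: $Y^j$ is a weighted forest of grade $jm$ with $jr$ centered vertices. Expand $EY^j$ over partitions $\pi$ of its vertex set $\mathcal V$. A partition in which a centered vertex is a singleton contributes zero. Any other has $|\mathcal V|-|\pi|\ge jr/2$. By facts a-d, it contributes at most $\bar w^{jm}(jm)^{jm}\eta^{|\mathcal V|-|\pi|}$. There are at most $(jm)^{jm}$ partitions, which gives the moment bound.

For the consequence, condition on the weights in Lemma B.1. Then apply the inequalities of Minkowski and Markov with $j$ of order $(\log n)^2$. Q.E.D.

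Say that two functionals are *within* $n^{-K}$ if, for each $l\ge0$, their values at $P_l$ differ by at most $n^{-K}$ w.o.p. Let $\mathcal E$ be the class of sequences of functionals that, for every $K$, are within $n^{-K}$ of a member of $\mathcal F$. Members of $\mathcal E$ are truncated at $\pm n$ whenever their moments are taken.

**Lemma B.6**:

(i) $\mathcal E$ is closed under sums and products. If $f\in\mathcal E$, then $f(P)=O(1)$ and $|f(P_l)-f(P)|\le\Lambda_n\delta_n$ w.o.p.

(ii) If for every $K$ a functional is within $n^{-K}$ of a member of $\mathcal E$, it belongs to $\mathcal E$.

(iii) Let $y$ be a vector of a fixed number of members of $\mathcal E$. Suppose that $\varphi_n$ and its derivatives of each order are bounded, uniformly in $n$, on a ball of fixed radius around $y(P)$. Then $\varphi_n(y)\in\mathcal E$.

(iv) $B$ and $n^{r-1}\operatorname{cum}$ map members of $\mathcal E$ into $\mathcal E$. Replacing their arguments by approximants within $n^{-K}$ changes the result by at most $n^{C-K}$ w.o.p., where $C$ depends only on $r$.

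*Proof*: Parts (i) and (ii) follow from the definition and Lemma B.5. For (iii), the Taylor polynomial of degree $N$ of $\varphi_n$ around $y(P)$ gives a member of $\mathcal E$. The remainder is at most $\Lambda_n\delta_n^{N+1}$ w.o.p.

For (iv), let $f_K\in\mathcal F$ be within $n^{-K}$ of $f$. Lemma B.5 with $\bar w=n$ bounds each moment of $f_K(P_{l+1})$ by a power of $n$. By the Cauchy-Schwarz and Markov inequalities, $E[|(f-f_K)(P_{l+1})|^j\mid P_l]\le2n^{-jK}$ w.o.p. for each fixed $j$. The result follows from Lemma B.4. Q.E.D.

**Lemma B.7**: $\beta\in\mathcal E$, $\sigma\in\mathcal E$, and $\langle\beta,\beta\rangle-\sigma^2\in\eta\mathcal E$. The approximants $\beta_N\in\mathcal F$ of $\beta$ can be chosen so that $\dot\beta_N(\cdot;P)=\psi$.

*Proof*: Let $L_N(x,\Delta)$ be the Taylor polynomial of degree $N+1$ of $L(x,\vartheta_0+\Delta)$. Starting from $\Delta_0=u_0=0$, define

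$$\Delta_{i+1}=\Delta_i-H^{-1}F[\nabla L_N(\cdot,\Delta_i)],$$

$$u_{i+1}=u_i-H^{-1}\{F[\nabla^2L_N(\cdot,\Delta_N)]u_i-e\}.$$

Each iterate is a sum of boundedly many trees with one free argument. Orders are defined for these as before.

The vector $\Delta_1$ has order 1. Every term of $\Delta_{i+1}-\Delta_i$ contains the factor $\Delta_i-\Delta_{i-1}$. It also contains one of $(F-P)[\nabla^2L(\cdot,\vartheta_0)]$, $\Delta_i$, or $\Delta_{i-1}$. Hence $\Delta_{i+1}-\Delta_i$ has order $i+1$. In the same way, $u_{i+1}-u_i$ has order $i$. Write $\Delta=\Delta_N$ and $u=u_N$. The residuals

$$R_1=F[\nabla L_N(\cdot,\Delta)],\qquad R_2=F[\nabla^2L_N(\cdot,\Delta)]u-e$$

then have orders $N+1$ and $N$. Define

$$\beta_N=e'\Delta,\qquad\sigma_N^2=F[(u'\nabla L_N(\cdot,\Delta))^2].$$

Both belong to $\mathcal F$ and agree with $\beta$ and $\sigma^2$ at $P$. Also, $\dot\beta_N(\cdot;P)=\psi$ because $\Delta-\Delta_1$ has order 2.

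Let $F=P_l$ with $l\ge1$. The following statements hold w.o.p. Lemma B.5, applied to squared norms, gives

$$\|\Delta\|\le\Lambda_n\delta_n,\qquad\|u\|\le\Lambda_n,\qquad\|R_1\|+\|R_2\|\le\Lambda_n\delta_n^N.$$

Let $M=M_{N+2}$. The functional $F[(\Delta'M\Delta)^j]$ is a sum of trees of bounded grade and order $2j$. Therefore, $[\Delta'M(x)\Delta]^j\le n\Lambda_n\delta_n^{2j}$ at every support point $x$ of $F$. Taking $j$ large gives $\Delta'M(x)\Delta\le\delta_n$. Moreover, $\|M(x)\|\le\operatorname{tr}M(x)\le n$. By assumption 4, the gradients and Hessians of $L(x,\vartheta_0+\cdot)$ and $L_N(x,\cdot)$ at $\Delta$ differ by at most $n\delta_n^{N/2}$. Lemma B.2(iii) now gives

$$\|\vartheta(F)-\vartheta_0-\Delta\|\le Cn\delta_n^{N/2}.$$

The first three derivatives of $L(x,\cdot)$ have norms at most $n^2$ near $\vartheta_0$, and $F[\nabla^2L]$ has a bounded inverse there. Hence each of

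$$\nabla L(x,\vartheta(F))-\nabla L_N(x,\Delta),\qquad F[\nabla^2L(\cdot,\vartheta(F))]^{-1}e-u,\qquad\sigma^2-\sigma_N^2$$

has norm at most $n^C\delta_n^{N/2}$, where the exponent $C$ does not depend on $N$. Because $N$ is arbitrary, $\beta,\sigma^2\in\mathcal E$. Assumption 5(iii) and Lemma B.6(iii) give $\sigma\in\mathcal E$.

Finally, differentiate the definition of $R_1$ in the direction $\delta_x-F$ and multiply by $u'$. This gives

$$\dot\beta_N=-u'\nabla L_N(x,\Delta)+u'(\dot R_1+R_1)-R_2'\dot\Delta.$$

Every forest in the last two terms has at least $N$ centered vertices that are not evaluated at $x$. Squaring and integrating over $x$ merges one vertex from each of two disjoint forests, which creates no cycle. Thus $F[\dot\beta_N^2]-\sigma_N^2$ is a member of $\mathcal F$ of order $N$. Lemmas B.4(ii), B.5, and B.6 give $\langle\beta,\beta\rangle-\sigma^2\in\eta\mathcal E$. Q.E.D.

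### B.1.3 *Edgeworth Expansions and Critical Values*

Given an integer $K$, set $J=24(K+1)$. Let $\Psi(x;\kappa_2,\dots,\kappa_J)$ be the distribution function of the signed measure whose Fourier transform is

$$\hat\Psi(t)=\exp(-\kappa_2t^2/2)\sum_{j=0}^J\frac1{j!}\Big[\sum_{r=3}^J\frac{\kappa_r(\mathrm it)^r}{r!}\Big]^j.$$

It is smooth in all of its arguments when $\kappa_2>0$. It equals $\Phi(x/\kappa_2^{1/2})$ when $\kappa_3=\dots=\kappa_J=0$.

**Lemma B.8**: Let $f\in\mathcal F$ and $\chi=D\dot f(\cdot;P)$. Suppose that $P[\dot f(\cdot;P)^2]$ and $P[\chi^2]$ are bounded away from zero. Let $\kappa_r$ be the $r$'th cumulant of $n^{1/2}f(P_{l+1})$ conditional on $P_l$. Then w.o.p.,

$$\sup_x\big|\Pr[n^{1/2}f(P_{l+1})-\kappa_1\le x\mid P_l]-\Psi(x;\kappa_2,\dots,\kappa_J)\big|\le n^{-K}.$$

The probability bound is uniform over functionals $f$ that share the same constants.

*Proof*: Let $\phi$ be the conditional characteristic function of $U=n^{1/2}f(P_{l+1})-\kappa_1$.

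*Step 1: Cumulants.* By Lemmas B.4(ii) and B.5, $1/C\le\kappa_2\le C$ w.o.p. Condition on weights satisfying Lemma B.1, and take an even $j$ of order $(\log n)^2$. Lemmas B.4(i) and B.5 give $\|n^{r/2-1}\kappa_r\|_j\le(r\log n)^{Cr}$ for every $r\ge2$. A random variable exceeds $\exp(r)$ times its $L^j$ norm with probability at most $\exp(-rj)$. Therefore, w.o.p.,

$$|\kappa_r|\le n^{1-r/2}(r\log n)^{Cr}\quad\text{for all }r\ge2.$$

Let $N\le n^{1/12}$ be an even integer that grows like a positive power of $n$ and satisfies $(N\log n)^C\le n^{1/12}$. Then $|\kappa_r|\le n^{-r/12}$ for $3\le r\le N$.

In particular, $\Psi$ has a bounded derivative in $x$. By Esseen's smoothing inequality, the supremum in the lemma is at most

$$(\mathrm B.4)\qquad C\int_{|t|\le n^{K+1}}\frac{|\phi(t)-\hat\Psi(t)|}{|t|}\,dt+Cn^{-K-1}.$$

*Step 2: $|t|\le N^{1/4}$.* Write $\exp(\sum_{r=2}^N\kappa_rw^r/r!)=\sum_rb_rw^r$. On the complex circle $|w|=N^{1/2}$, this function is bounded by $\exp(CN)$. Cauchy's estimate gives $|b_r|\le\exp(CN)N^{-r/2}$.

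For $r\le N$, $b_r=E(U^r\mid P_l)/r!$. Because $N$ is even, both $\phi(t)$ and $\sum_rb_r(\mathrm it)^r$ differ from $\sum_{r<N}b_r(\mathrm it)^r$ by at most $2\exp(CN)(|t|/N^{1/2})^N$. In addition, $\sum_rb_r(\mathrm it)^r$ differs from $\hat\Psi(t)$ by at most $C(|t|n^{-1/12})^{J+1}$. This range therefore contributes $O(n^{-K-1})$ to (B.4).

*Step 3: $|t|>N^{1/4}$.* The contribution of $\hat\Psi$ is smaller than any power of $n^{-1}$. By Markov's inequality, it suffices to show that $E|\phi(t)|^2$ is also smaller than any such power, uniformly over this range.

If $l\ge1$, take $W$ and $W'$ as in Lemma B.1, with corresponding distributions $P_W$ and $P_{W'}$. Then $E|\phi(t)|^2=E\exp(\mathrm itY)$, where
$$Y=n^{1/2}[f(P_W)-f(P_{W'})].$$
Set $a_i=W_i-W_i'$. Condition on weights that satisfy Lemma B.1, so that only the data are random. If $l=0$, take $Y=n^{1/2}f(P_1)$ and $a_i=1$, and note that $|\phi(t)|=|E\exp(\mathrm itY)|$.

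Let $D_i$ denote $D$ acting on $X_i$. Define

$$\mathcal D=n^{-1/2}\sum_ia_i\chi(X_i)D_i,\qquad\Sigma=n^{-1/2}\sum_ia_i(\chi S-D\chi)(X_i).$$

The function $\chi$ is regular by fact a. Because $\zeta$ has compact support, integration by parts gives $E(\mathcal Dh)=E(h\Sigma)$ whenever $h$ is smooth in each $X_i^{(1)}\in\mathcal J$ and $h$ and the $D_ih$ have moments of all orders. The summands of $\Sigma$ are independent with mean zero, so $\|\Sigma\|_j\le\Lambda_n$ for each fixed $j$.

The operator $\mathcal D$ maps a weighted forest to $n^{-1/2}$ times a sum of weighted forests. In each of these, one vertex has its weights multiplied by $a_i$ and its function $G_v$ replaced by $\chi DG_v$. Hence $\mathcal DY$ is a combination of weighted forests with bounded mass. Split every tensor function in it into its mean and a centered part. The terms that contain only means sum to

$$\Gamma=\Big(n^{-1}\sum_ia_i^2\Big)P[\chi^2]\ge1/\Lambda_n.$$

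Let $\Xi=1-\mathcal DY/\Gamma$. By Lemma B.5, for all fixed $r\ge0$ and $j$,

$$\|\mathcal D^r\Xi\|_j\le\Lambda_n\delta_n,\qquad\|\mathcal D^r\Sigma\|_j\le\Lambda_n.$$

Writing $h=h\Xi+h\,\mathcal DY/\Gamma$ and integrating by parts gives

$$E[\exp(\mathrm itY)h]=E\Big[\exp(\mathrm itY)\Big\{h\Xi+\frac{h\Sigma-\mathcal Dh}{\mathrm it\Gamma}\Big\}\Big].$$

Apply this identity $m$ times, starting from $h=1$. Each resulting term has $m$ factors of the forms $\mathcal D^r\Xi$ and $(t\Gamma)^{-1}$, and at most $m$ factors of the form $\mathcal D^r\Sigma$. By Hölder's inequality,
$$|E\exp(\mathrm itY)|\le\Lambda_n(\delta_n+|t|^{-1})^m.$$
This suffices because $m$ is arbitrary. Q.E.D.

For a functional $c$, let $V[c](F)$ be the $1-\alpha$ quantile of $T(F^*,F)-c(F^*)+c(F)$. Thus $c_{k+1}=V[c_k]$. In the one-sided case, set $(r_0,r_1)=(\omega,\varepsilon)$. In the symmetrical case, assume that $\omega=O(1)$ and set $(r_0,r_1)=(\omega^2,\eta)$.

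**Lemma B.9**: Let $c\in(1+\omega)\mathcal E$ and $h\in\mathcal E$. Let $r$ be non-random with $n^{-C}\le r\le C(1+\omega)$. Then:

(i) $V[z]-z\in r_0\mathcal E$.

(ii) $V[c+rh]-V[c]\in rr_1\mathcal E$.

(iii) Let $x_n=|V[c](P)-c(P)|$. For every $K$,

$$C^{-1}\min(1,x_n)-O(n^{-K})\le\big|\Pr[T(P_1,P)>c(P_1)]-\alpha\big|\le Cx_n+O(n^{-K}).$$

*Proof*: Fix a large $K$. Write $c=(1+\omega)\bar c$ and $t=r\nu$, so that $t=O(\varepsilon)$. Replace $\beta$, $\sigma$, $\bar c$, and $h$ by members of $\mathcal F$ within $n^{-K}$, using Lemma B.7 for $\beta$, and keep the same names. A star denotes evaluation at $F^*$. Unstarred functionals are evaluated at $F$. For real $v$, define

$$Z_\pm=\nu^{-1}\Big[\pm(\beta^*-\beta)-\{\nu v+\varepsilon(\bar c^*-\bar c)+t(h^*-h)\}\sigma^*\Big].$$

Apart from the replacement, the variable whose quantile is $V[c+rh](F)$ exceeds $v$ when $Z_+>0$ in the one-sided case. In the symmetrical case, it does so when $Z_+>0$ or $Z_->0$. Setting $t=0$ gives the same statements for $V[c]$.

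*Step 1: Cumulants.* Up to an additive constant, $Z_+$ is a linear combination of $\beta^*$, $\sigma^*$, $(\bar c\sigma)^*$, and $(h\sigma)^*$. By Lemma B.4, its cumulants are

$$(\mathrm B.5)\qquad\kappa_1=\omega(y_1+\varepsilon y_2+ty_3)-v(\sigma+\eta y_4),$$

$$(\mathrm B.6)\qquad\kappa_j=\nu^{j-2}\mathcal P_j(\nu v,\varepsilon,t),\qquad2\le j\le J.$$

Here $\mathcal P_j$ is a polynomial of degree at most $j$ with coefficients in $\mathcal F$, and

$$y_1=B\beta,\qquad y_2=\bar cB\sigma-B(\bar c\sigma),\qquad y_3=hB\sigma-B(h\sigma),\qquad y_4=B\sigma.$$

Moreover, $\mathcal P_2(0,0,t)=y_0-2ty_5+O(t^2)$, where

$$y_0=\langle\beta,\beta\rangle,\qquad y_5=\langle\beta,h\sigma\rangle-h\langle\beta,\sigma\rangle.$$

The cumulants of $Z_-$ are obtained by changing the signs of $\nu$, $\varepsilon$, $t$, and $\omega$ in (B.5)-(B.6). This leaves $\eta=\nu\omega$ unchanged.

Collect $\sigma$ and all of the coefficients in a vector $y$ of members of $\mathcal F$. Then $y(P)$ lies in a fixed compact set on which $\sigma$ and $y_0$ are positive.

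*Step 2: The approximate quantile.* In the one-sided case, define
$$\Pi(v)=1-\Psi(-\kappa_1;\kappa_2,\dots,\kappa_J).$$
In the symmetrical case, add the corresponding expression for $Z_-$. We solve $\Pi(v)=\alpha$, treating $y$ and the rate parameters as free variables.

In the one-sided case, $\omega$ may be unbounded, so we take $x=-\kappa_1$ as the unknown. Then

$$(\mathrm B.7)\qquad v=\frac{x+\omega(y_1+\varepsilon y_2+ty_3)}{\sigma+\eta y_4}.$$

The product $\nu v$, and hence the equation for $x$, involves $\omega$ only through $\eta$. At $\nu=\eta=\varepsilon=0$, the solution is $x=z\mathcal P_2(0,0,t)^{1/2}$. The implicit function theorem gives a smooth solution $x(\nu,\eta,\varepsilon,t,y)$ for small values of the first four arguments.

In the symmetrical case, the free variables are $(\nu,\varepsilon,t,\omega,y)$. At $\nu=\varepsilon=0$, the equation is

$$(\mathrm B.8)\qquad\sum_\pm\Phi\Big(\frac{\pm\omega y_1+\omega ty_3-v\sigma}{\mathcal P_2(0,0,\pm t)^{1/2}}\Big)=\alpha.$$

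At $t=0$, the left-hand side has a negative derivative in $v$ and equals 1 at $v=0$. It therefore has a unique root, which is positive. The implicit function theorem and compactness give a smooth, locally unique solution $v(\nu,\varepsilon,t,\omega,y)$ for small $(\nu,\varepsilon,t)$ and $|\omega|\le C$. By uniqueness, this solution is an even function of the vector $(\nu,\varepsilon,t,\omega)$. It equals $zy_0^{1/2}/\sigma$ at the origin.

In either case, denote the solution by $v^\circ$. Then $|v^\circ|\le C(1+\omega)$, and $-C\le\Pi'\le-1/C$ on an interval of fixed length centered at $v^\circ$.

*Step 3: The true quantile.* Let $F=P_l$. Apply Lemma B.8 to the functionals
$$\pm\beta-\nu(w+c+rh)\sigma,$$
where $w$ ranges over a non-random grid of mesh $n^{-K}$ with $|w|\le C(1+\omega)$. These functionals belong to $\pm\beta+\varepsilon\mathcal F$. They satisfy the hypotheses of the lemma uniformly by assumption 5(iii). The grid has polynomially many points. Therefore, w.o.p. the Edgeworth approximation to $\Pr(Z_\pm>0\mid P_l)$ has error at most $n^{-K}$ at all points $v=w+c(F)+rh(F)$.

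In the symmetrical case, $Z_++Z_-=-2[v+o(1)]\sigma^*<0$ w.o.p. for $v$ near $v^\circ$. Hence the events $Z_+>0$ and $Z_->0$ do not occur together. Also, returning to the original functionals changes the variable whose quantile is sought by at most $n^{1-K}$ w.o.p.

The conditional tail probability of that variable is monotone in $v$. It therefore differs from $\Pi(v)$ by at most $Cn^{1-K}$, uniformly on an interval of fixed length centered at $v^\circ$, w.o.p. The bounds on $\Pi'$ show that the true quantile is within $Cn^{1-K}$ of $v^\circ$. Taking $l=0$, $t=0$, and $v=c(P)$ proves (iii), with monotonicity used if $c(P)$ lies outside the interval.

*Step 4: Orders.* Call a function of $y$ *bounded and smooth* if it satisfies the condition of Lemma B.6(iii).

In the one-sided case, (B.7) gives

$$(\mathrm B.9)\qquad v^\circ(t)-v^\circ(0)=\frac{x(t)-x(0)+\omega ty_3}{\sigma+\eta y_4}.$$

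This is $t(1+\omega)=r\varepsilon$ times a bounded and smooth function.

In the symmetrical case, $\partial v^\circ/\partial t$ is odd in $(\nu,\varepsilon,t,\omega)$ and so vanishes at the origin. All four arguments are $O(\omega)$. By Taylor's theorem with integral remainder, $v^\circ(t)-v^\circ(0)$ is $t\omega=r\eta$ times a bounded and smooth function.

Because $K$ is arbitrary and $rr_1\ge n^{-C}$, Lemma B.6 gives (ii) in both cases.

For (i), $c=z$ is constant, so we may set $\varepsilon=t=0$. In the one-sided case, (B.7) and $\nu,\eta\le\omega$ show that $v^\circ-zy_0^{1/2}/\sigma$ is $\omega$ times a bounded and smooth function. In the symmetrical case, evenness gives the same statement with $\omega^2$ in place of $\omega$. For the original functionals, Lemma B.7 gives $\langle\beta,\beta\rangle^{1/2}/\sigma-1\in\eta\mathcal E$. Since $\eta\le r_0$, Lemma B.6 gives (i). Q.E.D.

**Proof of Theorem 2.1**: Equation (2.4) is Lemma B.3. When $\hat A=A_0$, the procedure coincides with the oracle procedure. It therefore suffices to consider the latter.

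*Equations (2.5) and (2.6)*: Define

$$h_k=(c_{k+1}-c_k)/(r_0r_1^k).$$

Lemma B.9(i) gives $h_0\in\mathcal E$. If $h_0,\dots,h_k\in\mathcal E$, then $c_k\in(1+\omega)\mathcal E$, and

$$c_{k+2}-c_{k+1}=V[c_k+r_0r_1^kh_k]-V[c_k].$$

Lemma B.9(ii) gives $h_{k+1}\in\mathcal E$. Thus $h_k(P)=O(1)$ for every $k$. By Lemma B.9(iii), $ERP_k=O(r_0r_1^k)$ for the one-sided and symmetrical tests.

*Equation (2.7)*: The functional $\beta-\nu c_k\sigma$ is within $n^{-1}$ of some $f\in\beta_N+\varepsilon\mathcal F$. By Lemma B.4(ii),
$$n\operatorname{Var}\{f(P_1)-P_1[\psi]\}=O(\varepsilon^2+\eta).$$
Hence $n^{1/2}f(P_1)=n^{1/2}P_1[\psi]+m_n+o_p(1)$ for constants $m_n$. The probability that the confidence limit exceeds $\beta_0$ converges to $\alpha$. By Lyapunov's central limit theorem, this forces $m_n+z\sigma_0\to0$.

*The equal-tailed test*: By passing to subsequences, we may assume that the bound in (2.5) converges to zero, since otherwise it is trivial. The upper confidence limit minus the lower one is within $n^{-1}$ of $\varepsilon f$ for some $f\in\mathcal F$. By Lemma B.4(i), each moment of $n^{1/2}[f(P_1)-Ef(P_1)]$ is bounded. Thus $n^{1/2}$ times the difference of the limits is w.o.p. within $o(1)$ of a constant. By (2.7), this constant is $2\Phi^{-1}(1-\alpha/2)\sigma_0+o(1)>0$. W.o.p., therefore, the two one-sided tests do not both reject, and their rejection probabilities add. Q.E.D.

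## B.2 PROOF OF THEOREM 2.2

In this section $d\to\infty$, and $\omega\to0$ in the symmetrical case. Write $f\simeq h$ if $f-h$ is a non-random $o(1)$ multiple of a member of $\mathcal E$. The relations between moments and cumulants give

$$B(fh)=fBh+hBf+\eta\,Bf\,Bh+d^{-1}\langle f,h\rangle,$$

$$\langle u,fh\rangle=(f+\eta Bf)\langle u,h\rangle+(h+\eta Bh)\langle u,f\rangle+n\operatorname{cum}(u,f,h).$$

By Lemma B.6(iv), $B$ and $\langle u,\cdot\rangle$ therefore obey the product rule for derivatives on $\mathcal E$, up to $\simeq$. The same is true of the operator

$$\mathcal Lh=\begin{cases}(\omega Bh+z\langle\beta,h\rangle/\sigma)/(1+\omega)&\text{(one-sided)},\\ Bh+(z^2-1)\gamma\langle\beta,h\rangle/\sigma&\text{(symmetrical)},\end{cases}$$

where $\gamma=B\beta/\sigma$.

**Lemma B.10**: $h_0\simeq\gamma$ in the one-sided case, and $h_0\simeq z\gamma^2/2$ in the symmetrical case. In both cases, $h_{i+1}\simeq-\mathcal Lh_i$.

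*Proof*: Carry the Taylor expansions in step 4 of the proof of Lemma B.9 one term further, and note that $\nu/\omega=1/d$. After normalization, the terms omitted below are bounded and smooth functions multiplied by $d^{-1}+\varepsilon$ in the one-sided case and by $d^{-1}+\omega$ in the symmetrical case. These factors do not depend on $K$. By Lemma B.6(iv), we may compute the $y_j$ from the original functionals. Then

$$y_0\simeq\sigma^2,\qquad y_1=\sigma\gamma,\qquad y_3\simeq-\sigma Bh,\qquad y_5\simeq\sigma\langle\beta,h\rangle.$$

In the one-sided case, (B.7) gives $h_0\simeq y_1/\sigma$. At the origin, $\partial x/\partial t=-zy_5/y_0^{1/2}$. With $h=h_i$, (B.9) gives

$$h_{i+1}\simeq\frac{\omega y_3-zy_5/y_0^{1/2}}{(1+\omega)\sigma}\simeq-\mathcal Lh_i.$$

In the symmetrical case, $\nu$, $\varepsilon$, and $t$ are $O(\omega/d)$. Thus $h_0\simeq\frac12\partial^2v^\circ/\partial\omega^2$ and $h_{i+1}\simeq\partial^2v^\circ/\partial\omega\,\partial t$, with the derivatives evaluated at the origin. Put

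$$x=(v\sigma-\omega ty_3)/y_0^{1/2},\qquad w_1=\omega y_1/y_0^{1/2},\qquad w_2=ty_5/y_0.$$

Up to $O(t^2)$, the arguments of $\Phi$ in (B.8) are $-x+w_1w_2\pm(w_1-xw_2)$. The root of $\Phi(-x+w)+\Phi(-x-w)=\alpha$ is $x=z+zw^2/2+O(w^4)$. Hence, apart from multiples of $t^2$ and terms of third order,

$$x=z+zw_1^2/2+(1-z^2)w_1w_2.$$

It follows that $h_0\simeq z\gamma^2/2$ and

$$h_{i+1}\simeq[y_3+(1-z^2)y_1y_5/y_0]/\sigma\simeq-\mathcal Lh_i.\qquad\text{Q.E.D.}$$

**Proof of Theorem 2.2**: We construct two models and show that their values of $h_k(P)$ stay apart.

Let $X\sim N(\xi_0,I_{p_n-1})$. The first $d-1$ components of $\xi_0$ equal 1, and the others equal 0. Write $\theta=(\theta_1,\xi)$, and define

$$N=\|\xi-\xi_0\|^2,\qquad U=\xi_1-1+N.$$

For $j=0,1$, model $j$ has the loss function

$$\ell^{(j)}(x,\theta)=\tfrac12\|x-\xi\|^2+\tfrac12(\theta_1-1-U-jU^kN)^2.$$

Then $\theta_0=(1,\xi_0)$. Let $\Theta_n$ be the unit ball around $\theta_0$, let $e$ select $\theta_1$, and let $\lambda_n=(\lambda_n^0)^{1/2}$.

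Assumptions 1 and 2 hold by construction. Assumption 3 holds because $U+jU^kN$ is Lipschitz on $\Theta_n$. The derivatives of $\ell^{(j)}$ of each order above one are non-random and bounded in norm, so assumption 4 holds. Assumption 5 holds with $X^{(1)}$ the first component of $X$, because $\psi(x)=x^{(1)}-1$.

Regard $U$ and $N$ as members of $\mathcal F$ by setting the first $d-1$ components of $\xi$ equal to those of $F[X]$ and the others equal to 0. Then $\beta^{(j)}=U+jU^kN$ at each $P_l$ w.o.p. At $P$, we have $U=N=0$, and normal moments give

$$BU=BN=\frac{d-1}d,\qquad\langle U,U\rangle=1+\frac{2(d-1)}n,\qquad\langle U,N\rangle=\frac{2(d-1)}n.$$

Let $\mathcal I_m$ consist of sums of boundedly many products, each formed from one member of $\mathcal E$ and $m$ members of $\mathcal E$ whose values at $P$ converge to zero. This class contains every $f\simeq0$. By the product rule, $\mathcal L^{(j)}$ maps $\mathcal I_{m+1}$ into $\mathcal I_m$. Modulo $\mathcal I_{k+1}$, the product rule and $\sigma^2\simeq\langle\beta,\beta\rangle$ give

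$$B\beta^{(1)}-B\beta^{(0)}\equiv U^k+kU^{k-1}N,\qquad(\sigma^{(1)})^2-(\sigma^{(0)})^2\equiv2kU^{k-1}N.$$

The values of $\sigma^{(j)}$ and $\gamma^{(j)}$ at $P$ converge to 1. Therefore, $\sigma^{(1)}-\sigma^{(0)}\equiv kU^{k-1}N$ and $\gamma^{(1)}-\gamma^{(0)}\equiv U^k$. By Lemma B.10,

$$h_0^{(1)}-h_0^{(0)}\equiv wU^k\pmod{\mathcal I_{k+1}},$$

where $w=1$ in the one-sided case and $w=z$ in the symmetrical case.

The same calculations show that $\mathcal L^{(1)}-\mathcal L^{(0)}$ maps $\mathcal E$ into $\mathcal I_k$. Induction using Lemma B.10 gives

$$h_i^{(1)}-h_i^{(0)}\equiv w(-\mathcal L^{(0)})^iU^k\pmod{\mathcal I_{k+1-i}},\qquad0\le i\le k.$$

Set $i=k$ and evaluate at $P$ to obtain

$$h_k^{(1)}(P)-h_k^{(0)}(P)=(-1)^kw\,k!\,[\mathcal L^{(0)}U(P)]^k+o(1).$$

In the one-sided case, $\mathcal L^{(0)}U(P)=(\omega+z)/(1+\omega)+o(1)$. In the symmetrical case, it equals $z^2+o(1)$. Both are bounded away from zero because $z>0$.

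For each $n$, choose the model with the larger $|h_k^{(j)}(P)|$. In the resulting sequence of models, $|c_{k+1}(P)-c_k(P)|\ge r_0r_1^k/C$ for all large $n$. The theorem follows from Lemma B.9(iii) and (2.4). Q.E.D.

## B.3 EXAMPLES OF MODELS THAT SATISFY ASSUMPTIONS 3-5

**Example 1**: *A binary logit model.* Let $X=(Y,Z)$ and $\Pr(Y=1\mid Z)=\pi(Z'\theta_0)$, where $\pi$ is the logistic distribution function. Let $Z\sim N(0,\Omega)$, with the eigenvalues of $\Omega$ in $[1/C,C]$. Suppose that $\|\theta_0\|\le C$, that $\Theta_n$ is the ball of radius $C+1$, and that $e$ selects the first coefficient. This includes the data-generating process of HR's Monte Carlo experiments. Let $\ell$ be minus the log-likelihood.

The derivatives of $\pi$ are bounded, so assumption 4 holds with $M_m=C_mZZ'$. For unit vectors $u$ and $\theta\in\Theta_n$, $E[\pi'(Z'\theta)(u'Z)^2]$ is bounded away from zero. This gives assumption 3.

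For assumption 5, take $X^{(1)}=Z_1$. The derivative of $\log f_1$ is $-(\Omega^{-1}Z)_1+\theta_{01}[Y-\pi(Z'\theta_0)]$. Thus $S$ and the derivatives of $\ell$ are regular. With $v=H^{-1}e$,

$$D\psi=\zeta(Z_1)\big\{v_1[Y-\pi(Z'\theta_0)]-\theta_{01}(v'Z_{A_0})\pi'(Z'\theta_0)\big\}.$$

Conditioning on $Z$ gives $P[(D\psi)^2]\ge v_1^2E[\zeta(Z_1)^2\pi'(Z'\theta_0)]$. Because $P[\psi^2]=v_1\ge1/\|H\|$, assumption 5(iii) holds for any non-zero $\zeta$.

In this example, assumption 2(ii) and the bound on $\|\theta_0\|$ together require $p_0\ll(n/\log n)^{2/3}$. The next example has no such restriction.

**Example 2**: *A linear instrumental variables model.* Let $\ell=0$ and $g=W(Y-Z'\theta)$. Set $U=Y-Z'\theta_0$, and let $\Theta_n$ be a ball of radius $n^C$ that satisfies assumption 1. Suppose that:

- Every linear combination of $(W,Z,U)$ with a unit coefficient vector has bounded sub-Gaussian norm.
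- $E(WU)=0$, and the eigenvalues of $E(WW')$ are at least $1/C$.
- $\|E(WZ')u\|\ge\|u\|/C$ for sparse $u$.
- On a fixed interval, the log density of $U$ given $(W,Z)$ and each of its derivatives are uniformly bounded.

Assumption 3 is immediate. Assumption 4 holds with $M_2=C[I+\operatorname{diag}(ZZ',WW')]$ and $M_m=0$ for $m\ge3$. Let $G=E(WZ_{A_0}')$. Then $\psi=(v'W)U$, where $v=G(G'G)^{-1}e$ has norm bounded away from zero. With $X^{(1)}=U$, we have $D\psi=\zeta(U)v'W$, and assumption 5 holds.

## REFERENCES

Bally, V. and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *Journal of the American Statistical Association*, 83.

Chang, W. and A.K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

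Chatterjee, A. and S.N. Lahiri (2013). Rates of convergence of the adaptive LASSO estimators to the oracle distribution and higher order refinements by the bootstrap. *Annals of Statistics*, 41.

Choudhury, M. and D. Das (2026). High dimensional Gaussian and bootstrap approximations in generalized linear models. arXiv:2601.09925.

Das, D., A. Chatterjee, and S.N. Lahiri (2019). Higher order refinements by bootstrap in Lasso and other penalized regression methods. arXiv:1909.06649.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96.

Hall, P. (1988). On symmetric bootstrap confidence intervals. *Journal of the Royal Statistical Society, Series B*, 50.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Hall, P. and M.A. Martin (1988). On bootstrap resampling and iteration. *Biometrika*, 75.

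Horowitz, J.L. and A. Rafi (2024). Bootstrap based asymptotic refinements for high-dimensional nonlinear models. arXiv:2303.09680, version of February 2024.

Katsevich, A. and A. Katsevich (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Annals of Statistics*, 50.

Lee, S. (2014). Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. *Journal of Econometrics*, 178.

Leonov, V.P. and A.N. Shiryaev (1959). On a method of calculation of semi-invariants. *Theory of Probability and Its Applications*, 4.

Lin, L., F. Su, W. Mou, P. Ding, and M.J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

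Loh, P.-L. and M.J. Wainwright (2017). Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, 45.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics*, 17.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16.

Saulis, L. and V.A. Statulevičius (1991). *Limit Theorems for Large Deviations*. Kluwer.

Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27.
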